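# Quadratic constraints with constrained indicator variables: A lifted perspective relaxation and its optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Euclidean unit ball with indicator variables restricted to a set $Z\subseteq\{0,1\}^n$, and ask how well its convex hull can be approximated once $\operatorname{conv}(Z)$ is known. We show that the answer is a factor $n^{1/4}$ in the radius. The perspective relaxation can be off by $n^{1/2}$, even with big-M constraints, whereas a lifted conic quadratic relaxation with $O(n^2)$ variables is off by at most $n^{1/4}$. Attaining $n^{1/4-\epsilon}$ is NP-hard, even for sets $Z$ over which linear optimization takes polynomial time. Moreover, for formulations built from the inequalities of $\operatorname{conv}(Z)$, we determine the trade-off between size and accuracy up to constant factors, without complexity assumptions.

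## 1 Introduction

Let $Z\subseteq\{0,1\}^n$ contain at least two points. For $r\ge1$, consider the set
$$X(r)=\{(x,z)\in\mathbb R^n\times Z:\ \|x\|_2\le r,\ x_i(1-z_i)=0\ \text{for all } i\},$$
and write $X=X(1)$. A *relaxation* is a convex set $R\supseteq X$. We measure its quality by
$$\operatorname{gap}(R)=\inf\{r\ge1:\ R\subseteq\operatorname{conv}(X(r))\}.$$
Our aim is to find the smallest gap that can be guaranteed from knowledge of $\operatorname{conv}(Z)$.

We write $[n]=\{1,\dots,n\}$, $\mathbf 1_S$ for the incidence vector of $S$, and $p(S)=\sum_{i\in S}p_i$. The entry-wise product is denoted by $\circ$, and absolute values and inequalities of vectors are entry-wise. We set $0/0=0$ and $a/0=\infty$ for $a>0$.

### 1.1 Applications

The gap has a direct meaning in the following two settings.

**Fixed costs.** If $\operatorname{gap}(R)\le r$, then for all $a,c\in\mathbb R^n$,
$$\max_{X}\,(a'x+c'z)\ \le\ \sup_{R}\,(a'x+c'z)\ \le\ \max_{X(r)}\,(a'x+c'z)=\max_{z\in Z}\,\big(r\|a\circ z\|_2+c'z\big).$$
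Thus $R$ overestimates the return on the continuous variables by a factor of at most $r$, and accounts for $c'z$ exactly. This guarantee remains meaningful when activating a variable is costly. In that case the optimal value may be zero, and a ratio of objective values is uninformative.

**Uncertainty with known frequencies.** Suppose that a random pattern $\zeta\in Z$ of cost coefficients is perturbed by a vector of norm at most one, and that only $z=\mathbb E\zeta$ is known. The worst expected extra cost of a decision $a$ is $\max\{a'x:(x,z)\in\operatorname{conv}(X)\}$. A relaxation with gap $r$ estimates this quantity within a factor $r$, for all $a$ and $z$.

### 1.2 Perspective relaxation and outline

If $\|x\|_2^2$ appears in the objective, then knowing $\operatorname{conv}(Z)$ is enough: the perspective reformulation [7, 9] describes the closed convex hull of the epigraph for every $Z$ [19]. Gómez and Xie [8] studied its counterpart for $X$,
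$$R_{\rm persp}=\Big\{(x,z)\in\mathbb R^n\times\operatorname{conv}(Z):\ \sum_{i=1}^n x_i^2/z_i\le1\Big\}.$$
Building on [1], they showed that optimization over $X$ is NP-hard already for $Z=\{0,1\}^n$. Building on [2], they showed that $R_{\rm persp}$ gives a bound within a factor $5/4$ under a sign condition, which for maximization reads $c'z\ge0$ on $Z$. They also recommended adding big-M constraints, which gives
$$R_M=\{(x,z)\in R_{\rm persp}:\ |x|\le z\}.$$

The sign condition excludes fixed costs. Without it, we are not aware of any guarantee for general $Z$ beyond the gap $\sqrt n$ implied by $|x|\le z$. How much does $\operatorname{conv}(Z)$ reveal about $\operatorname{conv}(X)$? Is the perspective relaxation the best way to use it?

In §2 we show that a gap of $n^{1/4-\epsilon}$ is NP-hard to attain, even if linear optimization over $Z$ is easy (Theorem 1). In §3 we show that $R_M$ can have gap $\sqrt n$. We then give a relaxation $R_{\rm lift}$, built from $n+1$ copies of $\operatorname{conv}(Z)$, such that for every $Z$ (Theorem 2)
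$$\operatorname{gap}(R_{\rm lift})\le n^{1/4}\qquad\text{and}\qquad \operatorname{gap}(R_{\rm lift})\le1+\sqrt{\operatorname{gap}(R_M)}.$$
In §4 we consider a class of formulations that includes the Sherali–Adams and Lasserre hierarchies. We prove that the best gap in this class with size $(en/t)^{4t}$ is $\Theta((n/t)^{1/4})$, uniformly in $1\le t\le n$ (Theorem 3).

## 2 NP-hardness

In this section we prove the following result.

**Theorem 1.** *For every $\epsilon\in(0,1/4)$ there are sets $Z^n\subseteq\{0,1\}^n$, defined for infinitely many $n$, with the following properties.*

1. *Linear functions can be maximized over $Z^n$ in polynomial time.*
2. *Given $n$ and rational $a,c,\beta$, it is NP-hard to distinguish, for $Z=Z^n$, between*
$$\max_{X}\,(a'x+c'z)\ge\beta+1\qquad\text{and}\qquad\max_{X(n^{1/4-\epsilon})}(a'x+c'z)\le\beta .$$

In particular, unless P = NP, no relaxation with gap at most $n^{1/4-\epsilon}$ can be solved in polynomial time for these sets.

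The proof adds to a simple set some points that linear objectives rarely detect. Hidden sets are a standard source of oracle lower bounds; see [18] and, for linear optimization oracles, [4]. The idea of using list-decodable codes to turn such bounds into computational hardness is due to Dobzinski and Vondrák [6].

### 2.1 Hidden points

Let $\ell,h,U$ be positive integers and let $m=U^2\ell$. Assume that $U\ge2$ and $Uh\le m$. We identify $z\in\{0,1\}^{2m}$ with a pair $(S,T)$ of subsets of $[m]$.

**Definition 1.** Let
$$Z_0=\{(S,T):\ |S|\le u^2\ell\ \text{ and }\ |T|=uh\ \text{ for some } u\in[U]\}.$$

Linear optimization over $Z_0$ can be done by sorting. Since $\sqrt{|S|}\le(\sqrt\ell/h)|T|$ on $Z_0$, the Cauchy–Schwarz inequality shows that
$$\sum_{i=1}^m x_i\le r\,\frac{\sqrt\ell}{h}\sum_{i=m+1}^{2m}z_i\tag{1}$$
is valid for $\operatorname{conv}(X(r))$ when $Z=Z_0$.

Adding a point with $|T|=2h$ and $|S|>4r^2\ell$ to $Z_0$ makes (1) invalid. Lemma 1 states that a linear objective detects such a point only if it ranks many of its elements highly. Given $p\in\mathbb R^m$, the *$p$-order* lists $[m]$ so that $p_{(1)}\ge\dots\ge p_{(m)}$, with ties broken by index.

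**Lemma 1 (Hiding).** *Let $p,c\in\mathbb R^m$, $|S|>\ell$ and $|T|=2h$. Let $j_1<j_2<\dots$ be the positions of the elements of $S$ in the $p$-order. Suppose that*

- *(a) $j_{\ell+1}\ge4\ell$ and $\sum_{i>\ell}j_i^{-1/2}\le\sqrt\ell$;*
- *(b) at most $h$ elements of $T$ are in the first $Uh$ positions of the $c$-order.*

*Then $p(S)+c(T)\le M$, where $M=\max\{p(S')+c(T'):(S',T')\in Z_0\}$.*

*Proof.* Define
$$F(j)=\sum_{i\le j}\max\{p_{(i)},0\},\qquad \Gamma=\sum_{i\le h}c_{(i)},\qquad\theta=-h\,c_{(Uh)},\qquad W=M-\Gamma+\theta.$$
The first $h$ elements of $T$ in the $c$-order contribute at most $\Gamma$ to $c(T)$. By (b), each of the other $h$ contributes at most $c_{(Uh)}$. Hence $c(T)\le\Gamma-\theta$, and it is enough to prove $p(S)\le W$.

For $u\in[U]$ we have
$$M\ge F(u^2\ell)+\sum_{i\le uh}c_{(i)}\ge F(u^2\ell)+\Gamma-(u-1)\theta,$$
that is,
$$W\ge F(u^2\ell)-(u-2)\theta.\tag{2}$$
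If $\theta\le0$, then (2) with $u=U$ gives $W\ge F(m)\ge p(S)$.

Suppose now that $\theta>0$, and let $\delta=W-F(\ell)$. Inequality (2) with $u=1$ gives $\delta\ge\theta$. For $2\le u\le U$ it gives
$$(u^2-1)\ell\,p_{(u^2\ell)}\le F(u^2\ell)-F(\ell)\le\delta+(u-2)\theta\le(u-1)\delta.$$
Given $4\ell\le j\le m$, take $u=\lfloor\sqrt{j/\ell}\rfloor$ to find that
$$p_{(j)}\le p_{(u^2\ell)}\le\frac{\delta}{(u+1)\ell}\le\frac{\delta}{\sqrt{j\ell}}.$$
Therefore, by (a),
$$p(S)\le F(\ell)+\frac{\delta}{\sqrt\ell}\sum_{i>\ell}j_i^{-1/2}\le F(\ell)+\delta=W.\qquad\square$$

### 2.2 The reduction

For a polynomial $f$ over the field $\mathbb F_q$, let $G_f=\{(\xi,f(\xi)):\xi\in\mathbb F_q\}$. We use the following form of Sudan's list-decoding algorithm, and recall its proof.

**Lemma 2 (Sudan [17]).** *Given $1\le D\le q$ and $j\geq1$ distinct points of $\mathbb F_q^2$, one can list, in time polynomial in $q$, all $f$ of degree less than $D$ such that $G_f$ contains more than $2\sqrt{Dj}$ of the points.*

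*Proof.* A polynomial $Q(\xi,\eta)$ of degree at most $\lfloor\sqrt{Dj}\rfloor$ in $\xi$ and at most $\lfloor\sqrt{j/D}\rfloor$ in $\eta$ has more than $j$ coefficients. Linear algebra therefore gives a nonzero such $Q$ that vanishes at the given points. For $f$ as in the statement, $Q(\xi,f(\xi))$ has degree at most $2\sqrt{Dj}$ and more roots than that. Hence $\eta-f(\xi)$ divides $Q$. Finally, $Q$ can be factored deterministically in time polynomial in $q$ [13]. $\square$

*Proof of Theorem 1.* Fix an even integer $\gamma\ge4$ with $1/(2\gamma)<\epsilon$. For every sufficiently large power of two $D$, let
$$q=D^\gamma,\qquad\ell=64D^2,\qquad U=\frac q{8D},\qquad h=\frac q2,\qquad r=\frac{\sqrt q}{32D}.$$
Then $m=q^2$, and we identify $[m]$ with $\mathbb F_q^2$. Let $n=2m+D/2$. Since $r=q^{1/2-1/\gamma}/32$ and $n\le3q^2$, we have $r\ge n^{1/4-\epsilon}$ for large $D$.

Read $\psi\in\{0,1\}^{D/2}$ as a padded encoding of a 3SAT formula with at most $D/2$ variables, and treat invalid encodings as unsatisfiable. Read $\sigma\in\{0,1\}^{D/2}$ as an assignment. Let $f_{\psi,\sigma}$ be the polynomial of degree less than $D$ with coefficient list $(\psi,\sigma)$. Define
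$$Z^n=\big(Z_0\times\{0,1\}^{D/2}\big)\ \cup\ \{(G_f,G_f,\psi):\ f=f_{\psi,\sigma},\ \sigma\text{ satisfies }\psi\}.$$
We call the points of the second set *special*.

*Part 1.* Let $p,c\in\mathbb R^m$ be the first two blocks of a linear objective. Call $f$ *exposed* if, for some $j\in[m]$, more than $2\sqrt{Dj}$ elements of $G_f$ are in the first $j$ positions of the $p$-order, or the same holds for the $c$-order. By Lemma 2, the exposed polynomials of degree less than $D$ can be listed in polynomial time. For each of them, we read $(\psi,\sigma)$ from the coefficients and check whether it yields a special point.

Suppose that $f$ is not exposed, and let $S=T=G_f$. Then $|S|=q>\ell$ and $|T|=2h$. Moreover $i\le2\sqrt{Dj_i}$ for all $i$, so for large $D$,
$$j_{\ell+1}\ge\frac{\ell^2}{4D}\ge4\ell,\qquad\sum_{i>\ell}j_i^{-1/2}\le2\sqrt D\ln q\le8D=\sqrt\ell.$$
In addition, at most $2\sqrt{DUh}=h$ elements of $T$ are in the first $Uh$ positions of the $c$-order. By Lemma 1, $(G_f,G_f,\psi)$ is no better than some point of $Z_0\times\{\psi\}$. Thus it suffices to compare the best point of $Z_0\times\{0,1\}^{D/2}$ with the exposed special points.

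*Part 2.* Given a 3SAT formula, choose the least admissible $D$ for which it has an encoding $\phi\in\{0,1\}^{D/2}$. Then $n$ is polynomial in the length of the formula. For $z=(S,T,\psi)$, let
$$\Phi(x,z)=\sum_{i=1}^m x_i-r\frac{\sqrt\ell}{h}|T|-rq\,\|\psi-\phi\|_1.$$
On binary $z$, this function has the form $a'x+c'z-\beta$ with rational data.

If $\phi$ is satisfiable, take a special point $(G_f,G_f,\phi)$, and set $x_i=1/\sqrt q$ on $G_f$ in the first block and $x_i=0$ elsewhere. This point is in $X$, and
$$\Phi=\sqrt q-2r\sqrt\ell=\sqrt q/2\ge1.$$

If $\phi$ is unsatisfiable, then $\Phi\le0$ on $X(r)$. Indeed, over $Z_0\times\{0,1\}^{D/2}$ this follows from (1). At a special point we have $\psi\ne\phi$ and $\sum_{i\le m}x_i\le r\sqrt q\le rq$. $\square$

### 2.3 Hierarchy constraints

The sets $Z^n$ are designed for the reduction, but some of the difficulty persists for the totally unimodular hierarchy constraints of sparse regression [19]. Given a simple graph $(V,E)$ with $E\neq\emptyset$, let
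$$Z=\{z\in\{0,1\}^{V\cup E}:\ z_{uv}\le z_u,\ z_{uv}\le z_v\ \text{ for all } uv\in E\}.$$
For $2\le K\le|V|$, let $\mu$ be the largest number of edges induced by $K$ vertices.

**Proposition 1.** *Let $\operatorname{gap}(R)\le r$, and let*
$$\nu=\sup_{(x,z)\in R}\ \frac{\sum_{uv\in E}x_{uv}}{K+\sum_{v\in V}z_v}.$$
*Then $\mu\le4K^2\nu^2\le8r^2\mu$.*

*Proof.* A densest subgraph on $K$ vertices, with $x_{uv}=1/\sqrt\mu$ on its edges, gives $\nu\ge\sqrt\mu/(2K)$.

A set of $w\le K$ vertices induces at most $\mu$ edges. By averaging over $K$-subsets, a set of $w\ge K$ vertices induces at most $\mu\,w(w-1)/(K(K-1))\le2\mu w^2/K^2$ edges. Hence
$$\sum_{uv\in E}x_{uv}\le\frac{r\sqrt{2\mu}}K\Big(K+\sum_{v\in V}z_v\Big)$$
is valid for $X(r)$, and $\nu\le r\sqrt{2\mu}/K$. $\square$

**Remark 1.** Assume that 3SAT on $N$ variables has no $O(2^{N^{1-\eta}})$-time algorithm for any $\eta>0$. Then, for every $\epsilon\in(0,1)$, $\mu$ cannot be estimated in polynomial time within a factor $2^{(\log|V|)^{1-\epsilon}}$ [14, Theorem 1]. The value $\nu$ can be approximated by bisection using linear optimization over $R$. Under this assumption, therefore, no polynomially solvable relaxation for hierarchy constraints guarantees a gap of $2^{(\log n)^{1-\epsilon}}$. $\square$

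## 3 Convex relaxations

In this section we show that the exponent $1/4$ can be attained, although not by the perspective relaxation. Let $k=\max_{z\in Z}\|z\|_1$, and for $z\in\operatorname{conv}(Z)$ define the compact convex set
$$B(z)=\{x:(x,z)\in\operatorname{conv}(X)\}.$$
Then $(x,z)\in\operatorname{conv}(X(r))$ if and only if $x\in rB(z)$.

**Lemma 3.** *Let $z\in\operatorname{conv}(Z)$. Then $z\in\sqrt k\,B(z)$. Moreover, if $v\in\alpha B(z)$ and $w\in\beta B(z)$ with $\alpha,\beta\geq0$, and $|x|\le v+w$, then $x\in(\alpha+\beta)B(z)$.*

*Proof.* The first claim holds because $(\zeta/\sqrt k,\zeta)\in X$ for all $\zeta\in Z$. For the second, convexity gives $v+w\in(\alpha+\beta)B(z)$. Multiplying the continuous coordinates by fixed numbers in $[-1,1]$ maps $X$ into itself, and hence maps $B(z)$ into itself. $\square$

### 3.1 Perspective relaxation

Let $\kappa$ be the maximum of $|\{i:z^0_i=0,\ z_i^1=1\}|$ over ordered pairs $(z^0,z^1)$ of adjacent vertices of $\operatorname{conv}(Z)$. Note that $1\le\kappa\le k$. This parameter essentially determines the gap of $R_M$.

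**Proposition 2.** $\sqrt\kappa\le\operatorname{gap}(R_M)\le\sqrt{\min\{\kappa+1,k\}}$.

The upper bound comes from rounding along edges, as in [2, 8].

**Lemma 4.** *If $(x,z)\in R_{\rm persp}$ and $|x|\le\tau z$, then $x\in\sqrt{1+\tau^2\kappa}\,B(z)$.*

*Proof.* Let $u_i=x_i/z_i$ and $\omega(\zeta)=\sum_iu_i^2\zeta_i$. Then $z$ belongs to the polytope $\{\zeta\in\operatorname{conv}(Z):\omega(\zeta)\le1\}$. Each vertex of this polytope lies on an edge of $\operatorname{conv}(Z)$. One endpoint of that edge has $\omega\le1$, so the other has $\omega\le1+\tau^2\kappa$.

Thus $z$ is a convex combination $\sum_j\lambda_jz^j$ of points $z^j\in Z$ with $\|u\circ z^j\|_2^2=\omega(z^j)\le1+\tau^2\kappa$. Since $x=\sum_j\lambda_j\,u\circ z^j$, the claim follows. $\square$

*Proof of Proposition 2.* The upper bounds follow from Lemma 3 and from Lemma 4 with $\tau=1$.

For the lower bound, let $(z^0,z^1)$ attain $\kappa$, and let $J=\{i:z_i^0=0,\ z_i^1=1\}$. The point
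$$x=\mathbf 1_J/\kappa,\qquad z=(1-1/\kappa)z^0+z^1/\kappa$$
is in $R_M$. Since $z$ lies on an edge, any representation of $(x,z)$ as a convex combination of points of $X(r)$ uses only $z^0$ and $z^1$, with total weight $1/\kappa$ on $z^1$. Only the points over $z^1$ contribute to the coordinates in $J$. Hence $\kappa^{-1/2}=\|x\|_2\le r/\kappa$. $\square$

**Example 1.** Let $Z=\{z\in\{0,1\}^n:z_i\le z_1\text{ for all }i\}$ with $n\ge2$. The face of $\operatorname{conv}(Z)$ on which all $z_i$ equal $z_1$ is the segment from $0$ to $\mathbf 1_{[n]}$. Thus $\kappa=n$ and $\operatorname{gap}(R_M)=\sqrt n$. $\square$

### 3.2 Lifted perspective relaxation

The perspective constraint can be written as $x_i^2\le s_iz_i$ with $s\ge0$ and $\sum_is_i\le1$, where $s_i$ is the share of the budget used by $x_i$. We strengthen it by convexifying these shares jointly with $z$.

**Definition 2.** Let $\Delta=\{(s,z)\in\{0,1\}^n\times Z:\ s\le z,\ \sum_is_i\le1\}$, and let
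$$R_{\rm lift}=\{(x,z):\ \exists s\text{ with }(s,z)\in\operatorname{conv}(\Delta)\text{ and }x_i^2\le s_iz_i\text{ for all }i\}.$$

Similar auxiliary variables and disjunctions are used in [10, 15] for epigraphs of rank-one functions. If $\operatorname{conv}(Z)=\{z:Az\le b\}$, then disjunctive programming [3] gives the conic quadratic formulation
$$\begin{aligned}&z=\sum_{j=0}^ny^j,\qquad\sum_{j=0}^ns_j=1,\\&Ay^j\le s_jb,\quad s_j\ge0&&(j=0,\dots,n),\\&y_i^i=s_i,\quad x_i^2\le s_iz_i&&(i=1,\dots,n).\end{aligned}\tag{3}$$
Indeed, $s_j=0$ forces $y^j=0$. If $s_j>0$, then $y^j/s_j\in\operatorname{conv}(Z)$, and for $j\ge1$ this point lies in the face $z_j=1$. An extended formulation of $\operatorname{conv}(Z)$ can be used in the same way.

**Proposition 3 (Validity).** $X\subseteq R_{\rm lift}\subseteq R_M$.

*Proof.* Given $(x,z)\in X$, set $s_i=x_i^2$. Then $(s,z)$ is a convex combination of $(0,z)$ and the points $(\mathbf 1_{\{i\}},z)$ with $z_i=1$, and $x_i^2=s_iz_i$. The second inclusion holds because $0\le s\le z$ and $\sum_is_i\le1$ on $\operatorname{conv}(\Delta)$. $\square$

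**Theorem 2.** *For every $Z$,*
$$\operatorname{gap}(R_{\rm lift})\le\min\{k^{1/4},\ 1+\kappa^{1/4}\}.$$
*In particular, $\operatorname{gap}(R_{\rm lift})\le n^{1/4}$ and $\operatorname{gap}(R_{\rm lift})\le1+\sqrt{\operatorname{gap}(R_M)}$.*

*Proof.* Let $(x,z)\in R_{\rm lift}$, with $s$ as in Definition 2. Since $\Delta\subseteq X$, we have $s\in B(z)$. For every $\tau>0$, the arithmetic–geometric mean inequality gives
$$|x|\le\frac{s}{4\tau}+\tau z.\tag{4}$$
By Lemma 3, $x\in\big(1/(4\tau)+\tau\sqrt k\big)B(z)$. The choice $\tau=k^{-1/4}/2$ gives the first bound.

Next let $w_i=\min\{|x_i|,\tau z_i\}$. Then $(w,z)\in R_{\rm persp}$ by Proposition 3, and $|x|\le s/(4\tau)+w$ by (4). Lemmas 3 and 4 give $x\in rB(z)$ with
$$r=\frac1{4\tau}+\sqrt{1+\tau^2\kappa}\le1+\frac1{4\tau}+\tau\sqrt\kappa.$$
The choice $\tau=\kappa^{-1/4}/2$ gives the second bound. The comparison with $R_M$ follows from Proposition 2. $\square$

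**Example 2.** For the set of Example 1, the inequality $\sum_is_i\le z_1$ is valid for $\Delta$. Hence $R_{\rm lift}$ implies $\sum_ix_i^2/z_i\le z_1$. If $z_1>0$, then $(x,z)/z_1$ is in the relaxation $R_M$ of the face $z_1=1$, which is a cube and has $\kappa=1$. Since $(0,0)\in X$, lifting reduces the gap from $\sqrt n$ to at most $\sqrt2$. $\square$

The guarantee is also constructive.

**Proposition 4 (Rounding).** *Given $a,c\in\mathbb R^n$, solving $n+1$ linear problems over $Z$ yields a point of $X(n^{1/4})$ whose objective value is at least $\max_{R_{\rm lift}}(a'x+c'z)$.*

*Proof.* Let $r=n^{1/4}$. Maximize over $Z$ the functions
$$r|a_i|z_i+c'z\quad(i\in[n])\qquad\text{and}\qquad r|a|'z/\sqrt n+c'z.$$
Let $M$ be the largest value found, attained at $\bar z$. On $Z$, each of these functions is at most $r\|a\circ z\|_2+c'z$. Hence $\bar z$, together with $\bar x=r\,(a\circ\bar z)/\|a\circ\bar z\|_2$, has value at least $M$.

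For $(x,z)\in R_{\rm lift}$, inequality (4) with $\tau=1/(2r)$ gives
$$a'x+c'z\le\tfrac12\big(r|a|'s+c'z\big)+\tfrac12\big(r|a|'z/\sqrt n+c'z\big).$$
Both bracketed functions are linear and at most $M$ on $\Delta$, so the right-hand side is at most $M$. $\square$

### 3.3 Larger formulations

For $t\in[n]$, let $Y_t$ be the set of points of $X$ with at most $t$ nonzero continuous coordinates. As in (3), $(w,z)\in\operatorname{conv}(Y_t)$ is described by variables $(\lambda_I,y^I,w^I)$, one triple for each $I\subseteq[n]$ with $|I|\le t$, and the constraints
$$(1,z,w)=\sum_I(\lambda_I,y^I,w^I),\qquad Ay^I\le\lambda_Ib,\qquad\|w^I\|_2\le\lambda_I,$$
$$y_i^I=\lambda_I\ \ (i\in I),\qquad w_i^I=0\ \ (i\notin I).$$
Define
$$R_t=\big\{(x,z):\ \exists\,(v,z),(w,z)\in\operatorname{conv}(Y_t)\text{ with }v\ge0\text{ and }\sqrt t\,(x_i-w_i)^2\le v_iz_i\text{ for all }i\big\}.$$

**Proposition 5.** *The set $R_t$ is a relaxation with $\operatorname{gap}(R_t)\le1+(k/t)^{1/4}$. It has a conic quadratic formulation with at most $(en/t)^{4t}$ variables.*

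*Proof.* For validity we use a decomposition familiar from sparse recovery [5]. Given $(x,z)\in X$, let $w$ keep the $t$ entries of $x$ of largest absolute value and be zero elsewhere. Let $\sigma_i=t(x_i-w_i)^2$. Then $0\le\sigma\le z$ and $\sum_i\sigma_i\le t$, so $\sigma$ is a convex combination of vectors $\mathbf 1_I\le z$ with $|I|\le t$. Hence $v=\sigma/\sqrt t$ satisfies $(v,z)\in\operatorname{conv}(Y_t)$, and $(x,z)\in R_t$.

For any point of $R_t$ we have $v,w\in B(z)$ and
$$|x-w|\le\tfrac12(k/t)^{1/4}\big(v+z/\sqrt k\big).$$
Lemma 3 gives $x-w\in(k/t)^{1/4}B(z)$, and the bound on the gap follows by convexity.

Finally, there are at most $L=(en/t)^t$ sets $I$, and $L\ge en$. The number of variables is at most $4n+2(2n+1)L\le L^4$. $\square$

## 4 Optimality of the formulations

In this section we show that Theorem 2 and Proposition 5 are optimal up to constant factors within a broad class of constructions. The class requires only that each constraint be derived from a limited number of inequalities of $\operatorname{conv}(Z)$.

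**Definition 3.** A *scheme of size $d$* in dimension $n$ assigns a convex set $C_{\mathcal B}\subseteq\mathbb R^d$ to every set $\mathcal B$ of at most $d$ linear inequalities in $z\in\mathbb R^n$. The first $2n$ coordinates of $\mathbb R^d$ are $(x,z)$. For a finite system $\mathcal A$ of inequalities, let
$$R(\mathcal A)=\operatorname{proj}_{(x,z)}\bigcap_{\mathcal B\subseteq\mathcal A,\ |\mathcal B|\le d}C_{\mathcal B}.$$
We require that, for every $Z$, the set $R(\mathcal A)$ contain $X$ whenever $\mathcal A$ describes $\operatorname{conv}(Z)$.

There is no limit on the number of constraints, and the sets $C_{\mathcal B}$ need not be tractable. The formulations of $R_{\rm lift}$ and $R_t$ are schemes, since each of their constraints uses at most one row of $Az\le b$. Any fixed level of the Sherali–Adams [16] or Lasserre [12] hierarchy, applied to $\mathcal A$ and the polynomial constraints defining $X$, is a scheme of polynomial size.

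**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for all integers $1\le t\le n$, some $Z\subseteq\{0,1\}^n$ has the following property. For every scheme of size $d\le(en/t)^{4t}$ and every finite system $\mathcal A$ describing $\operatorname{conv}(Z)$,*
$$\operatorname{gap}(R(\mathcal A))\ge c_0\,(n/t)^{1/4}.$$

Together with Proposition 5, this shows that the best worst-case gap at this size is $\Theta((n/t)^{1/4})$. In particular, a scheme of polynomial size improves on the worst case of (3) by at most a constant factor. The proof replaces the codewords of §2 with random sets.

**Lemma 5.** *Let $g\ge2$ and $\ell\ge1$ be integers. Define $Z_0$ with $U=12g$ and $h=\ell$, so that $m=144g^2\ell$, and let $K=g\ell$. Given at most $g^{\ell/2}$ linear inequalities valid for $Z_0$, some $(S,T)$ with $|S|=K$ and $|T|=2h$ satisfies all of them.*

*Proof.* Choose $S$ and $T$ uniformly among the sets of these sizes. By Lemma 1 and a union bound, it is enough to show that for fixed $p,c$, the probability that (a) or (b) fails is less than $g^{-\ell/2}$.

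Let $\mu_i=(m/9)(i/K)^{3/2}$. For $\ell<i\le K$,
$$\Pr[j_i\le\mu_i]\le\binom{\lfloor\mu_i\rfloor}{i}\Big(\frac Km\Big)^i\le\Big(\frac e9\sqrt{\frac iK}\Big)^i\le2^{-i}\Big(\frac i{eK}\Big)^{i/2}\le2^{-i}g^{-\ell/2}.$$
The third inequality uses $e^{3/2}<9/2$. The last uses that $(i/(eK))^{i}$ is nonincreasing for $1\le i\le K$. Thus the probability that any of these events occurs is at most $\frac12g^{-\ell/2}$. If none occurs, then $j_{\ell+1}>\mu_\ell=16\sqrt g\,\ell$ and
$$\sum_{i>\ell}j_i^{-1/2}\le\frac{3K^{3/4}}{\sqrt m}\sum_{i=1}^Ki^{-3/4}\le\frac{12K}{\sqrt m}=\sqrt\ell,$$
so (a) holds.

Condition (b) fails with probability at most
$$\binom{2h}h\Big(\frac{Uh}m\Big)^h\le(3g)^{-\ell}\le\tfrac13g^{-\ell/2}.\qquad\square$$

Lemma 5 concerns inequalities in the original variables, in the spirit of the lower bounds of Kaibel and Weltge [11]. Helly's theorem transfers it to schemes.

*Proof of Theorem 3.* Let $\ell=54t$ and $g=\lfloor\sqrt{n/(288\ell)}\rfloor$. Since every gap is at least one, by decreasing $c_0$ we may assume that $n/t$ exceeds a large absolute constant. Then $g\ge(en/t)^{1/3}\ge2$, and
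$$g^{\ell/2}\ge(en/t)^{9t}\ge d(d+1).$$
Let $Z$ be the set $Z_0$ of Lemma 5, with the remaining $n-2m\ge0$ coordinates fixed to zero. Let $H\subseteq\mathbb R^d$ be the affine subspace given by
$$\sum_{i=1}^mx_i=\sqrt K,\qquad\sum_{i=m+1}^{2m}z_i=2h.$$

We claim that any $d+1$ or fewer of the convex sets $C_{\mathcal B}\cap H$, with $\mathcal B\subseteq\mathcal A$ and $|\mathcal B|\le d$, have a common point. These sets involve at most $d(d+1)$ inequalities. By Lemma 5, some $z^*=(S,T,0)$ with $|S|=K$ and $|T|=2h$ satisfies all of them. We can therefore complete them to a finite description of $\operatorname{conv}(Z\cup\{z^*\})$. The scheme is valid for $Z\cup\{z^*\}$, so the point $(\mathbf 1_S/\sqrt K,z^*)$ has a lift that lies in all the chosen sets $C_{\mathcal B}$. This lift is in $H$, which proves the claim.

By Helly's theorem, all of the finitely many sets $C_{\mathcal B}\cap H$ have a common point. Its projection is in $R(\mathcal A)$. If $R(\mathcal A)\subseteq\operatorname{conv}(X(r))$, then (1) gives $\sqrt K\le2r\sqrt\ell$. Hence $r\ge\sqrt g/2$, which is at least a constant multiple of $(n/t)^{1/4}$. $\square$

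**Remark 2.** Theorem 3 is not a lower bound on extension complexity. It does not apply to formulations tailored to one set $Z$, or to hierarchies applied to an extended formulation of $\operatorname{conv}(Z)$. Theorem 1 places no such restriction on the method, at the price of a factor $n^\epsilon$ and the assumption P $\ne$ NP. $\square$

## 5 Conclusion

Knowledge of $\operatorname{conv}(Z)$ yields a tractable approximation of $\operatorname{conv}(X)$ within a factor $n^{1/4}$ in the radius, and this exponent cannot be improved in general. The perspective relaxation falls short of it when an edge of $\operatorname{conv}(Z)$ switches on many indicators at once. Convexifying the budget shares reduces its gap, for every $Z$, to at most one plus its square root. We have not determined the best gap when $\operatorname{conv}(Z)$ has polynomially many facets. Proposition 1 shows that, already for hierarchy constraints, this question is tied to the approximability of densest subgraph problems.
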